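\documentclass[aps,amsmath,amssymb,onecolumn]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\semi}{\mathrm{sc}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}

\begin{document}

\title{Spectrum of partially random graphs beyond the semicircle law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider random graphs with independent edges whose probabilities are invariant under a transitive group of permutations. Let $\sigma^2\ge4$ be the variance of a degree. We prove that, with high probability, the distribution function of the adjacency eigenvalues is uniformly within $C\sigma^{-2}\log^{13}\sigma$ of that of the free convolution of the spectrum of the mean matrix with a semicircle. The bound does not depend on the number of vertices, and the power of $\sigma$ is optimal. We apply it to dense partially random graphs on a ring, with fixed edge probabilities and neighbourhoods of $\gamma N+O(1)$ vertices. Up to $o(1/\sigma)$, the continuous and discrete parts of their spectrum form a single law, a semicircle convolved with a Cauchy distribution, whose width is discontinuous at every rational $\gamma$. On a $d$-dimensional lattice the number of eigenvalues outside the semicircle is asymptotic to an explicit multiple of $\sqrt N(\log N)^{d-1}$. The same type of law holds for the independent-edge version of sparse small world graphs with fixed rewiring probability and diverging degree.
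\end{abstract}

\maketitle

\section{Introduction}

Many networks combine an ordered pattern of connections with a random one. The small world graphs of Watts and Strogatz~\cite{WS} are the standard model of this situation, and simulations show that their spectra carry traces of both ingredients~\cite{farkas}.

Risau-Gusman~\cite{RG} introduced a dense version with independent edges and studied it by counting cycles. He arrived at a spectrum with two parts: a semicircle, and $O(\sqrt N)$ eigenvalues inherited from the ordered substrate. On the ring the semicircle was assumed and then tested against the fourth moment. In higher dimensions it was conjectured.

Much has been proved since. Meunier and O'Rourke~\cite{MO} obtained the semicircle limit for sparse rewired graphs with many shortcuts per vertex. Eigenvalues outside the bulk are understood for many perturbations of finite or sublinear rank~\cite{KY,huang,GLZ}. Chakraborty and Luh~\cite{CL} described any fixed number of leading eigenvalues for a ring without shortcuts. Local laws are known for centred matrices with a variance profile~\cite{EKYY} and for sparse Erd\H{o}s--R\'enyi graphs~\cite{HK}. Closest to our work, Cipolloni, Erd\H{o}s and Henheik~\cite{CEH} proved an optimal local law for an essentially arbitrary matrix plus a Wigner matrix with identically distributed off-diagonal entries.

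Let $\sigma^2$ be the variance of a degree. On the ring the discrete part has mass of order $1/\sigma$, so one formula can describe both parts only if it is more accurate than that on the whole real line. In this article we reach the accuracy $\sigma^{-2}\log^{13}\sigma$ for every vertex-transitive model with independent edges (Theorem~\ref{thm:main}). The edge variances may be unequal or zero, and $N$ may be arbitrarily large compared with $\sigma$. We then evaluate the resulting law for the substrates of Ref.~\cite{RG} (Theorems~\ref{thm:ring} and~\ref{thm:high}).

The proof follows the resolvent along a characteristic curve, an idea that goes back to Pastur~\cite{pastur}. Von Soosten and Warzel~\cite{SW} combined it with a martingale embedding of non-Gaussian entries, and Henheik and Knowles~\cite{HK} with a jump process for Bernoulli entries. We use the parabolic Az\'ema martingale~\cite{emery}, together with a matrix-valued characteristic that absorbs the third moments.

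Section~\ref{sec:model} defines the graphs. Section~\ref{sec:spec} gives their spectrum, and Section~\ref{sec:appl} counts the eigenvalues outside the semicircle and at its edge. Section~\ref{sec:concl} concludes. The main resolvent estimate is proved in the Appendix.

\section{The model}\label{sec:model}

Let $P=(p_{xy})$ be a symmetric $N\times N$ matrix with entries in $[0,1]$ and zero diagonal. We call $P$ {\it transitive} if the permutations of the vertices that preserve it act transitively. Each pair $\{x,y\}$ is joined independently with probability $p_{xy}$, and $A$ is the adjacency matrix. The variance of a degree,
\[
\sigma^2=\sum_y p_{xy}(1-p_{xy})\le N/4,
\]
does not depend on $x$.

The partially random graphs of Ref.~\cite{RG} are the following special case. The vertices form the torus $\mathbb Z_n^d$, so $N=n^d$. The neighbourhood of a vertex is the box centred on it with odd sides $K_1,\dots,K_d<n$. Neighbours are joined with probability $p_1$ and other pairs with probability $p_2$. We assume $\delta=p_1-p_2\ne0$. Then
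\begin{equation}\label{eq:P}
P=\delta\,B_1\otimes\dots\otimes B_d+p_2\mathbf 1\mathbf 1^T-p_1I,
\end{equation}
where $B_i$ is the circulant matrix with ones on its $K_i$ central diagonals. For the ring ($d=1$) we write $K$ and $B$. Two limits will be considered.

In the {\it dense regime}, $d,p_1,p_2$ are fixed, $p_1$ and $p_2$ are not both in $\{0,1\}$, and $K_i=\gamma_in+O(1)$ with fixed $\gamma_i\in(0,1)$ as $n\to\infty$. With $\gamma=\prod_i\gamma_i$ we have $\sigma^2\sim vN$, where $v=\gamma p_1(1-p_1)+(1-\gamma)p_2(1-p_2)$.

In the {\it small world regime}, $d=1$, $K\to\infty$ and $K=o(N)$. The probabilities are $p_1=1-p$ and $p_2=p(K-1)/(N-K)$, with fixed $p\in(0,1)$. Here $\sigma^2\sim Kp(2-p)$.

We write $\mu_X$ for the empirical eigenvalue distribution of $X$, $F_\mu$ for the distribution function of $\mu$, and $\dK(\mu,\nu)=\sup|F_\mu-F_\nu|$. The semicircle law on $[-2\sigma,2\sigma]$ is $\semi_\sigma$. (In Ref.~\cite{RG} the letter $\sigma$ denotes the radius.) The free convolution $\mu\boxplus\semi_\sigma$ is the probability measure whose Stieltjes transform is the unique solution in the upper half plane of
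\begin{equation}\label{eq:free}
m(z)=\int\frac{d\mu(x)}{x-z-\sigma^2m(z)},\qquad \im z>0 .
\end{equation}
It has a bounded density~\cite{pastur,biane}. Constants $C$ may change from line to line, and are absolute unless stated otherwise.

\section{Spectrum of the graph}\label{sec:spec}

\subsection{The circulant substrate}

The eigenvalues of $B$ are $\beta_0=K$ and $\beta_{\pm j}=\sin(\pi jK/N)/\sin(\pi j/N)$. Their tails are governed by the mean of $|\sin\pi j\gamma|$ over $j$, which is
\[
\kappa(\gamma)=\begin{cases}q^{-1}\cot(\pi/2q)&\text{if $\gamma=a/q$ in lowest terms,}\\ 2/\pi&\text{if $\gamma$ is irrational.}\end{cases}
\]
Let $1\le a<q$ be coprime. We distinguish two cases.
\begin{itemize}
\item[(a)] $|K/N-a/q|\le q^{-2}$. Here we put $\kappa=2/\pi$ and $\varepsilon=1/q$.
\item[(b)] $|K/N-a/q|\le c_0/N$. Here we put $\kappa=\kappa(a/q)$ and $\varepsilon=0$, and constants may depend on $q$ and $c_0$.
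\end{itemize}
Let $\clip_x$ denote the nearest-point projection onto $[-x,x]$, and set
\[
\cE(x)=\frac qN+\frac\varepsilon x+\frac1{x^2}.
\]

\begin{lemma}\label{lem:circ}
Let $\beta$ have law $\mu_B$. In both cases, for $x\ge1$,
\[
\Big|\PP(\pm\beta>x)-\frac{\kappa}{\pi x}\Big|\le C\cE(x),\qquad |\E\clip_x\beta|\le Cx\,\cE(x).
\]
\end{lemma}

\begin{proof}
Up to mass $O(1/N)$ we may give weight $2/N$ to each $1\le j\le N/2$. Put $y_j=\sin(\pi j/N)$ and $j_x=\lfloor N/(2x)\rfloor$, so that $y_j>1/x$ for $j>j_x$.

In case (a) let $u_j=\sin(\pi jK/N)$, and let $U$ be the sine of a uniform angle. In case (b) let $u_j=\sin(\pi ja/q)$, and let $U$ be $u_j$ for a uniform $j$ modulo $2q$. The variable $U$ is symmetric and $\E|U|=\kappa$. The number $\beta_j^0=u_j/y_j$ equals $\beta_j$ in case (a), and is within $\pi c_0/2$ of it in case (b).

On any $2q$ consecutive indices the empirical law of $u_j$ is within $C\varepsilon$ of the law of $U$ in $\dK$. Indeed, in case (a) the angles are within $2\pi/q$ of an evenly covered grid of spacing $\pi/q$ or $2\pi/q$. In each such block we bound $y_j$ by its values at the ends. Since $y_j$ increases, the resulting differences telescope, and for every $t\ge0$
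\begin{equation}\label{eq:blocks}
\#\{j\le j_x:\pm\beta_j^0>t\}=\sum_{j\le j_x}\PP(U>ty_j)+O(q+\varepsilon j_x).
\end{equation}
For $t=x$ the sum is $(N/\pi)\E\arcsin(U_+/x)+O(1)$. This proves the first bound for $\beta^0$. It passes to $\beta$, because a bounded shift of $x$ costs $O(\cE(x))$.

The main term of Eq.~(\ref{eq:blocks}) is the same for both signs. Subtracting and integrating over $0<t<x$ gives $N^{-1}|\sum_{j\le j_x}\clip_x\beta_j^0|\le C(xq/N+\varepsilon)$. Replacing $\beta^0$ by $\beta$ costs $O(j_x/N)=O(1/x)$. For $j>j_x$ nothing is clipped. The partial sums of $\sin(\pi jK/N)$ are at most $N/K$ in modulus, so summation by parts gives $N^{-1}|\sum_{j>j_x}\beta_j|\le x/K\le Cxq/N$.
\end{proof}

\subsection{Transitive random graphs}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every transitive $P$ with $\sigma\ge2$,
\[
\dK(\mu_A,\mu_P\boxplus\semi_\sigma)\le C\,\frac{\log^{13}\sigma}{\sigma^2}
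\]
with probability at least $1-\exp(-\log^4\sigma)$.
\end{theorem}

In the dense regime this gives the number of eigenvalues in every interval, simultaneously, up to $O(\log^{13}N)$. The left side is always at least $1/(2N)$, so the power of $\sigma$ cannot be improved.

We may assume that $\sigma$ is large, since bounded values are covered by increasing $C$. We may also assume that no $p_{xy}$ equals $1/2$. Indeed, such entries can all be replaced by a number tending to $1/2$, and both the law of $A$ and the free convolution depend continuously on $P$.

Put $H=A/\sigma$, $D=P/\sigma$, $W=H-D$ and $\langle X\rangle=N^{-1}\tr X$. For $z=E+i\eta$ let $g(z)=\langle(H-z)^{-1}\rangle$. Let $m(z)$ be the Stieltjes transform of $\mu=\mu_D\boxplus\semi_1$, and put $\rho=\im m$ and $M=(D-z-m)^{-1}$. Equation~(\ref{eq:free}) and its imaginary part give
\begin{equation}\label{eq:M}
\langle M\rangle=m,\qquad |m|^2\le\langle M^*M\rangle=\frac{\rho}{\eta+\rho}\le1 .
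\end{equation}
Let $L=\log\sigma$ and $\xi=L^5$. We call $z$ {\it admissible} if
\[
\eta\le\sigma^2\qquad\text{and}\qquad\sigma^2\eta\rho\ge L^{13}.
\]
This forces $\eta\ge\sigma^{-2}$ and $\rho\ge L^{13}\sigma^{-4}$. The following estimate is proved in the Appendix.

\begin{proposition}\label{prop:local}
Under these assumptions $\E(\langle W^2\rangle^{1/2}-\xi)_+\le e^{-\xi/3}$, and for every admissible $z$
\[
\E\Big(|g(z)-m(z)|-\frac{CL^6}{\sigma^2\eta}\Big)_+\le e^{-\xi/3}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $E$. The product $\eta\rho$ increases continuously from $0$ with $\eta$. Let $h$ be the least admissible $\eta$, or $h=\sigma^2$ if there is none. In either case $h\rho(E+ih)\le L^{13}\sigma^{-2}$. For real $y$,
\[
\mathbf 1_{y\le0}=\frac12-\frac1\pi\int_h^\infty\frac{y\,d\eta}{y^2+\eta^2}-\frac1\pi\frac{hy}{y^2+h^2}+O\Big(\frac{h^2}{y^2+h^2}\Big),
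\]
because the integral equals $\arctan(y/h)$. Taking $y=x-E$ and integrating against $\mu_H$ and $\mu$, we get
\[
|F_{\mu_H}(E)-F_\mu(E)|\le Ch\rho(E+ih)+Ch|g-m|(E+ih)+\int_h^\infty|g-m|(E+i\eta)\,d\eta .
\]
For $h\le\eta<\sigma^2$ we use Proposition~\ref{prop:local}. For $\eta\ge\sigma^2$ the resolvent identity gives $|g-m|\le(1+\langle W^2\rangle^{1/2})/\eta^2$. The right side is therefore at most $CL^{13}\sigma^{-2}$, plus a nonnegative variable of mean at most $C\sigma^2e^{-\xi/3}$.

Apply this at the points that divide $\mu$ into $\lceil\sigma^2\rceil$ equal masses. By Markov's inequality all the extra variables are at most $\sigma^{-2}$, except with probability $C\sigma^6e^{-\xi/3}\le e^{-L^4}$. Monotonicity extends the bound to every $E$.
\end{proof}

\subsection{Second order law on the ring}

Let $\nu_\Gamma$ be the ordinary convolution of $\semi_\sigma$ with the Cauchy law of centre $-p_1$ and half-width $\Gamma$. Its density is
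\begin{equation}\label{eq:nu}
\frac1{2\pi\sigma^2}\im\Big(\sqrt{\zeta^2-4\sigma^2}-\zeta\Big),\qquad\zeta=\lambda+p_1+i\Gamma,
\end{equation}
where the root is asymptotic to $\zeta$ at infinity. A Cauchy law merely shifts the argument of a Stieltjes transform, so by Eq.~(\ref{eq:free}) $\nu_\Gamma$ is also the free convolution of the same two laws.

\begin{theorem}\label{thm:ring}
Consider the ring with $\sigma\ge2$, in case (a) or (b), and let $\Gamma=\kappa|\delta|$. With probability at least $1-\exp(-\log^4\sigma)$,
\[
\dK(\mu_A,\nu_\Gamma)\le
\begin{cases}
C\Big(\dfrac{\log^{13}\sigma}{\sigma^2}+\dfrac1{q\sigma}+\dfrac qN\Big)&\text{in case (a),}\\[3mm]
C_{q,c_0}\dfrac{\log^{13}\sigma}{\sigma^2}&\text{in case (b).}
\end{cases}
\]
Consequently $\sigma\,\dK(\mu_A,\nu_\Gamma)\to0$ in probability in the dense regime with $\Gamma=\kappa(\gamma)|\delta|$, and in the small world regime with $\Gamma=2|\delta|/\pi$.
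\end{theorem}

The proof needs a stability estimate for the free convolution. Its first assertion is due to Bercovici and Voiculescu~\cite{BV}.

\begin{lemma}\label{lem:stab}
Let $\mu,\nu$ be probability measures that integrate $\log(1+|x|)$, and let $f=F_\mu-F_\nu$. Then $\dK(\mu\boxplus\semi_\sigma,\nu\boxplus\semi_\sigma)\le\sup|f|$. If both give mass at least $9/16$ to $[-R,R]$, where $R=\sigma/4$, this distance is also at most
\[
\sup_{|x|\ge R}|f(x)|+\frac CR\Big|\int\clip_R\,d(\mu-\nu)\Big|+\frac C{R^2}\int_{-R}^R|xf(x)|\,dx .
\]
\end{lemma}

\begin{proof}
Let $\mu_t=t\mu+(1-t)\nu$, let $m_t$ solve Eq.~(\ref{eq:free}) for $\mu_t$, and put $\omega_t=z+\sigma^2m_t$. The imaginary part of that equation gives
\begin{equation}\label{eq:omega}
\sigma^2\int|x-\omega_t|^{-2}d\mu_t(x)<1 .
\end{equation}
Hence $\omega_t$ is differentiable in $t$ and $z$, by the implicit function theorem. The expression
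\[
\mathcal L_t(z)=\int\log(x-\omega_t)\,d\mu_t(x)+\frac{(\omega_t-z)^2}{2\sigma^2}
\]
is stationary in $\omega_t$. Thus $\partial_z\mathcal L_t=-m_t$ and $\partial_t\mathcal L_t=\int\log(x-\omega_t)\,d(\mu-\nu)$. The first identity, with the limit at $i\infty$, shows that $-\pi^{-1}\im\mathcal L_t$ is the Poisson integral of $F_{\mu_t\boxplus\semi_\sigma}$. By the second, its $t$-derivative is the Poisson integral of $f$ at $\omega_t$. Integrating in $t$ and letting $\im z\to0$ proves the first assertion.

Under the mass condition, Eq.~(\ref{eq:omega}) forces $|\omega_t|\ge2R$. On $[-R,R]$ the Poisson kernel at $\omega_t$ is then a constant of size $O(1/R)$ plus $O(|x|/R^2)$. Since $\int_{-R}^Rf=-\int\clip_R\,d(\mu-\nu)$, the second assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Dropping the rank one term in Eq.~(\ref{eq:P}) changes $\mu_P$, and hence the free convolution, by at most $1/N$ in $\dK$. The term $-p_1I$ is a translation. It remains to compare $\mu_{\delta B}$ with the centred Cauchy law of half-width $\Gamma$.

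Since $\PP(|\beta|>x)\le1/x+1/N$, the mass condition of Lemma~\ref{lem:stab} holds for large $\sigma$. As $|\delta|\le1$, Lemma~\ref{lem:circ} gives $|f(x)|\le C\cE(|x|)$ for $|x|\ge1$, and $|\E\clip_R(\delta\beta)|\le CR\,\cE(R)$. Therefore
\[
\dK(\mu_P\boxplus\semi_\sigma,\nu_\Gamma)\le C\Big(\frac qN+\frac\varepsilon\sigma+\frac{\log\sigma}{\sigma^2}\Big),
\]
and Theorem~\ref{thm:main} gives both bounds.

In the dense regime, rational $\gamma$ is covered by (b). For irrational $\gamma$ we apply (a) with a fixed convergent $a/q$ of $\gamma$, let $N\to\infty$, and then let $q\to\infty$. In the small world regime we apply (a) with $a=1$ and $q=\lfloor N/K\rfloor$.
\end{proof}

\subsection{Substrates of higher dimension}

For $d\ge2$ the width of the Cauchy law diverges. Let $b_d$ be the probability that a sum of $d-1$ independent uniform variables on $[0,1]$ lies between $d/2-1$ and $d/2$. Thus $b_2=1$ and $b_3=3/4$.

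\begin{theorem}\label{thm:high}
In the dense regime with $d\ge2$, let
\[
\Gamma=|\delta|\,b_d\,\Big(\frac2\pi\log n\Big)^{d-1}\prod_{i=1}^d\kappa(\gamma_i).
\]
Then $(\sigma/\Gamma)\,\dK(\mu_A,\nu_\Gamma)\to0$ in probability.
\end{theorem}

\begin{proof}
Here constants may depend on the parameters of the regime. Let $X_i$ be independent with laws $\mu_{B_i}$, and put $\ell=\log n$, $\kappa_i=\kappa(\gamma_i)$ and $\tau_i(x)=\E\clip_xX_i$. We have $|X_i|\le n$ and $\E X_i=1$. Call a function $e(x)$ on $(0,\infty)$ {\it small} if it is $O(\min(1,x))$, vanishes for $x\ge n$, and is uniformly $o(1)$ on $[\ell,n/\ell]$. Lemma~\ref{lem:circ}, used as at the end of the last proof, shows that
\begin{equation}\label{eq:small}
x\PP(\pm X_i>x)-\frac{\kappa_i}\pi\mathbf 1_{1\le x<n}\qquad\text{and}\qquad\tau_i(x)-\min(1,x/n)
\end{equation}
are small. Integration by parts then has two consequences. First, $\E[|X_i|;x<|X_i|\le2x]\le C$ for every $x$. Second, the law of $\ell^{-1}\log|X_i|$ under the measure $\ell^{-1}|X_i|\,d\PP$ converges weakly to $2\kappa_i/\pi$ times Lebesgue measure on $[0,1]$.

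Let $Y=X_2\cdots X_d$. The measure $|Y|\,d\PP$ has total mass $O(\ell^{d-1})$, and gives mass $O(\ell^{d-2})$ to each dyadic range of $|Y|$. The intervals $[1,\ell]$ and $[n/\ell,n]$ meet only $O(\log\ell)$ dyadic ranges, and $(0,1)$ contributes a geometric series. Hence $\E|Y\,e(x/|Y|)|=o(\ell^{d-1})$ for small $e$, uniformly in $x$. Conditioning on $Y$ and using Eq.~(\ref{eq:small}), we get
\begin{align*}
x\PP(\pm X_1Y>x)&=\frac{\kappa_1}\pi\E[|Y|;\,x/n<|Y|\le x]+o(\ell^{d-1}),\\
\E\clip_x(X_1Y)&=\E\clip_{x/n}Y+o(\ell^{d-1}).
\end{align*}
The first quantity is always $O(\Gamma)$, and is $(1+o(1))\Gamma/(\pi|\delta|)$ when $\ell^{-1}\log x\to d/2$. The second is $o(\Gamma)$, because $\tau_2$ is bounded and so $|\E\clip_{x/n}Y|\le C\E|X_3\cdots X_d|\le C\ell^{d-2}$.

Now compare the law of $\delta X_1Y$ with the centred Cauchy law of half-width $\Gamma$. We have $|xf(x)|=O(\Gamma)$ everywhere, and $|xf(x)|=o(\Gamma)$ for $\sigma/\ell\le|x|\le\sigma\ell$. The mass condition of Lemma~\ref{lem:stab} holds because $\Gamma=o(\sigma)$, and all three terms of its bound are $o(\Gamma/\sigma)$. Equation~(\ref{eq:P}) and Theorem~\ref{thm:main} finish the proof as before.
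\end{proof}

\subsection{Comparisons}

Proposition~\ref{prop:local} has the form of the averaged law of Ref.~\cite{CEH}, with $\sigma^2$ in place of $N$ and logarithms in place of small powers of $N$. That law allows more general means, but its noise must be identically distributed, which excludes partially random graphs with $p_1\ne p_2$. The general results of Ref.~\cite{EKYY} concern centred matrices whose variances are at most a negative power of $N$. Comparisons with free models~\cite{BBH,BH} need no symmetry, but their resolvent errors contain high powers of $1/\eta$ and do not reach the scales used here.

The two-part distribution of Ref.~\cite{RG} keeps the rescaled substrate eigenvalues of modulus above $2\sigma$. By Lemma~\ref{lem:circ}, on the dense ring their number is asymptotic to $N\Gamma/(\pi\sigma)$. We shall see that the true number outside the semicircle is twice as large. This agrees with the displacement $\lambda\mapsto\lambda+\sigma^2/\lambda$, which appears in the second order calculation of Ref.~\cite{RG} and is familiar from perturbations of finite rank~\cite{KY}.

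\section{Some applications}\label{sec:appl}

Let $\mathcal N(\lambda)$ be the number of eigenvalues of $A$ above $\lambda$. The definition of $\nu_\Gamma$ gives
\begin{equation}\label{eq:tail}
\nu_\Gamma((\lambda,\infty))=\frac1\pi\im\varphi\Big(\frac{\lambda+p_1+i\Gamma}\sigma\Big),\qquad\varphi(\zeta)=\int\log(\zeta-y)\,d\,\semi_1(y).
\end{equation}
The function $\varphi$ is real on $[2,\infty)$, and $\varphi'(\zeta)=(\zeta-\sqrt{\zeta^2-4})/2$ is continuous on the closed upper half plane.

\subsection{Size of the discrete part}

\begin{corollary}
Consider the dense regime in any dimension, or the small world regime, with $\Gamma$ as in Theorems~\ref{thm:ring} and~\ref{thm:high}. For fixed $\theta\ge1$, in probability,
\[
\mathcal N\big(\sigma(\theta+\theta^{-1})\big)\sim\frac{N\Gamma}{\pi\sigma\theta}.
\]
The same holds for the number of eigenvalues below $-\sigma(\theta+\theta^{-1})$.
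\end{corollary}

\begin{proof}
Expand Eq.~(\ref{eq:tail}) to first order, using $\varphi'(\theta+\theta^{-1})=1/\theta$. The error in the two theorems is $o(\Gamma/\sigma)$. For the lower tail only the sign of $p_1$ changes.
\end{proof}

Taking $\theta=1$, the number of eigenvalues outside $[-2\sigma,2\sigma]$ on the dense ring is asymptotic to
\[
\frac{2\kappa(\gamma)\,|p_1-p_2|}{\pi\sqrt v}\,\sqrt N .
\]
The coefficient is discontinuous at every rational $\gamma$, since $\kappa(a/q)<2/\pi$. In dimension $d$ the number is of order $\sqrt N(\log N)^{d-1}$. In the small world regime these eigenvalues form a fraction asymptotic to $4(1-p)/(\pi^2\sqrt{Kp(2-p)})$, however slowly $K$ diverges.

\subsection{The edge of the semicircle}

For rational $\gamma$ the accuracy is enough to resolve the junction of the two parts.

\begin{corollary}
Consider the ring in the dense regime with rational $\gamma$, and let $\Gamma=\kappa(\gamma)|\delta|$. With probability tending to one, uniformly for $x$ in a bounded interval,
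\[
\mathcal N(2\sigma+x)=\frac{N\Gamma}{\pi\sigma}-\frac{2N}{3\pi\sigma^{3/2}}\im\,(x+p_1+i\Gamma)^{3/2}+O(\log^{13}N).
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:ring}(b), Eq.~(\ref{eq:tail}) and $\varphi(2+u)=\varphi(2)+u-\frac23u^{3/2}+O(|u|^2)$.
\end{proof}

Every interval of fixed length at a bounded distance from $2\sigma$, on either side, therefore contains of order $N^{1/4}$ eigenvalues. The square root edge is smoothed on the scale $\Gamma$.

\section{Conclusions}\label{sec:concl}

For a transitive random graph with independent edges, the spectrum of the mean matrix and the variance of a degree determine the eigenvalue distribution up to $\sigma^{-2}\log^{13}\sigma$. For lattice substrates, in the regimes considered, the leading effect of the substrate is a Cauchy broadening of the semicircle. Its width records the dimension and the arithmetic of the neighbourhood size.

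We have not optimized the power of the logarithm. Our results do not describe the fluctuations of individual eigenvalues, and they do not cover the dependent edges produced by the original rewiring procedure.

\section*{Appendix}

Here we prove Proposition~\ref{prop:local}. Throughout, $\sigma$ is large and $\epsilon=1/L$.

\subsection*{1. Notation and a martingale inequality}

We write $\|Y\|$ for the operator norm, $\|Y\|_{\max}$ for the largest modulus of an entry, and $\|Y\|_{\rm rc}$ for the largest Euclidean norm of a row or column. We also put $\|Y\|_2=(\E\langle Y^*Y\rangle)^{1/2}$.

Since $N$ is unrestricted, union bounds over vertices are not available. We write instead
\[
\|Y\|\preceq_\Delta\theta
\]
if $Y=Y'+Y''$ with $\|Y'\|\le\theta$ almost surely and $\|Y''\|_2\le\Delta$. The relation $\|Y\|_{\max}\preceq_\Delta\theta$ is defined likewise. One can always obtain $Y'$ by truncating singular values or entries. Such bounds can therefore be added and integrated in time.

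Let $S$ have entries $s_{xy}=p_{xy}(1-p_{xy})/\sigma^2\le\sigma^{-2}$. Its rows sum to one. Below, $e=\{a,b\}$ runs over the pairs with $s_e>0$, and $T_e=\ve_a\ve_b^T+\ve_b\ve_a^T$. With $\circ$ the entrywise product, define
\[
\cS[Y]=\sum_es_eT_eYT_e=\operatorname{diag}_x\Big(\sum_ys_{xy}Y_{yy}\Big)+S\circ Y^T .
\]
Then $\langle\cS[Y]\rangle=\langle Y\rangle$ and $\|\cS[Y]\|_2\le2\|Y\|_2$. The Schur test and Cauchy--Schwarz give
\begin{equation}\label{eq:S}
\|S\circ Y\|\le\sigma^{-1}\|Y\|_{\rm rc},\qquad\|\cS[Y]\|\le\max_x|Y_{xx}|+\sigma^{-1}\|Y\|_{\rm rc}.
\end{equation}
If each $R_e$ is supported on the $2\times2$ block of $e$, Cauchy--Schwarz also gives
\begin{equation}\label{eq:R}
\Big\|\sum_es_eR_e\Big\|\le\max_a\sum_{e\ni a}s_e\|R_e\| .
\end{equation}

The next lemma uses the argument of Ahlswede and Winter~\cite{AW}, with the dimension removed in the manner of Minsker~\cite{minsker}.

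\begin{lemma}\label{lem:mart}
Let $\mathsf n_e$ be independent compensated Poisson processes with bounded deterministic rates $w_e(u)$. Let $X_t=\sum_e\int_0^tY_e\,d\mathsf n_e$, with predictable matrices $Y_e$. Suppose that on $[0,t]$
\[
\|Y_e\|\le\psi,\qquad\Big\|\sum_ew_eY_eY_e^*\Big\|\le\chi(u),\qquad\Big\|\sum_ew_eY_e^*Y_e\Big\|\le\chi(u),
\]
where $\psi$ and $\chi$ are deterministic and $\int_0^t\chi\le\psi^2$. Then
\[
\E\tr(|X_t|-\xi\psi)_+^2\le Ce^{-\xi}\,\E\tr X_t^*X_t .
\]
\end{lemma}

\begin{proof}
By Hermitian dilation and scaling we may assume $Y_e=Y_e^*$ and $\psi=1$. For $\|Y\|\le1$ the Golden--Thompson inequality gives
\[
\tr(e^{X+Y}-e^X-e^XY)\le\tr\big(e^X(e^Y-I-Y)\big)\le\tr(e^XY^2).
\]
Use this for $X$ and $-X$. The drift of $\phi(X)=\tr(\cosh X-I)$ is then at most $\chi\phi(X)+\sum_ew_e\tr Y_e^2$. Gronwall's inequality and the It\^o isometry give $\E\phi(X_t)\le3\E\tr X_t^2$. Finally, $(|x|-\xi)_+^2\le Ce^{-\xi}(\cosh x-1)$.
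\end{proof}

\subsection*{2. The flow}

For $0\le t\le1$ put $c_e(t)=((1-2p_e)^2+4p_e(1-p_e)t)^{1/2}$. Let $A_e(t)=(1\pm c_e(t))/2$ start from $p_e$, and let the sign flip at rate $w_e=p_e(1-p_e)/c_e^2$, independently for each $e$. The continuous motion exactly compensates the jumps, so $A_e$ is a martingale. It ends in $\{0,1\}$, so $A_e(1)$ is Bernoulli with mean $p_e$. Entries with $s_{xy}=0$ stay constant.

The matrix $H_t=A(t)/\sigma=D+W_t$ thus runs from $D$ to $H$, and
\[
dH_t=\sum_eJ_eT_e\,d\mathsf n_e,\qquad J_e=\frac{1-2A_e(t-)}\sigma,\qquad|J_e|\le\frac1\sigma,\qquad w_eJ_e^2=s_e .
\]
In matrix form $J=J_0-2W_{t-}$, where $(J_0)_{xy}=(1-2p_{xy})/\sigma$. Since $\sum_es_eT_e^2=I$, Lemma~\ref{lem:mart} applies to $W_t$ and to $\sigma^2S\circ W_t$ with $\psi=1$. It gives
\begin{equation}\label{eq:W}
\|W_t\|\preceq_{\Delta_0}\xi,\qquad\|S\circ W_t\|\preceq_{\Delta_0}\xi\sigma^{-2},\qquad\Delta_0=Ce^{-\xi/2}.
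\end{equation}
This proves the first claim of the proposition.

Fix an admissible $z$ and define
\begin{gather*}
\Omega=S\circ M-m^2S\circ J_0,\qquad Z_t=z+(1-t)(m+\Omega),\qquad G_t=(H_t-Z_t)^{-1},\\
\eta_t=\eta+(1-t)\rho,\qquad\Psi_t=\frac1\sigma\sqrt{\frac\rho{\eta_t}}\le\rho L^{-13/2}.
\end{gather*}
Then $G_1=(H-z)^{-1}$ and $G_t^T=G_t$.

A deterministic matrix $Y$ invariant under the symmetries of $P$ has constant diagonal and satisfies $\|Y\|_{\rm rc}=\|Y\|_2$. Hence Eqs.~(\ref{eq:M}) and~(\ref{eq:S}) give
\[
M_{xx}=m,\qquad\|M\|_{\max}\le1,\qquad\|\Omega\|\le2\Psi_0\le\epsilon\rho,\qquad\|\Omega\|_2\le2\sigma^{-2}.
\]
In particular $\im Z_t\ge(1-\epsilon)\eta_t$. Since $\im G=G^*(\im Z)G$, it follows that
\begin{equation}\label{eq:ward}
\|G_t\|\le\frac2{\eta_t}\le2\sigma^2,\qquad\|G_t\ve_x\|^2\le\frac{\im(G_t)_{xx}}{(1-\epsilon)\eta_t}.
\end{equation}
The first bound also holds for $G^e=(H_t+J_eT_e-Z_t)^{-1}$.

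The matrix $G_0-M=G_0\Omega M$ is invariant. Its norm $\|\cdot\|_2$ is at most $4\Psi_0/\eta_0\le\min(1,4/(\sigma\eta_0))$, so $\|G_0\|_2\le2$. Its entries are bounded by $\|G_0\|_2\|\Omega\|\|M\|_2$, and its diagonal by $\|G_0\|\|\Omega\|_2\|M\|_2$. Therefore
\begin{equation}\label{eq:init}
\|G_0-M\|_{\max}\le C\Psi_0,\qquad\|\cS[G_0-M]\|\le\frac C{\sigma^2\eta_0}.
\end{equation}

The resolvent identity gives $G^e-G=-J_eGQ_eG$, with $Q_e=T_e-J_eT_eG^eT_e$. Thus
\begin{equation}\label{eq:flow}
G_t=G_0+\int_0^tG_u\Xi_uG_u\,du+X_t,\qquad X_t=-\sum_e\int_0^tJ_eGQ_eG\,d\mathsf n_e,
\end{equation}
where stochastic integrands are evaluated at left limits, and $\Xi=\sum_es_eT_eG^eT_e-m-\Omega$. By Eq.~(\ref{eq:R}), $\|\Xi\|\le C\sigma^2$. The choice of $\Omega$ gives the identity
\begin{equation}\label{eq:Xi}
\Xi=\cS[G-M]+2m^2S\circ W_t+\sum_es_eR_e,\qquad R_e=T_e(G^e-G)T_e+m^2J_eT_e .
\end{equation}

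\subsection*{3. Good vertices}

We shall prove, by lowering $\eta$ at fixed $E$, that
\begin{equation}\label{eq:ind}
\|G_t-M\|_{\max}\preceq_\Delta\epsilon\rho\qquad\text{for all }t\in[0,1].
\end{equation}
For $\eta=\sigma^2$ this holds with $\Delta=\Delta_0$. It follows from Eq.~(\ref{eq:W}), the identity $G_t-M=G_t(Z_t-z-m-W_t)M$ and the bound $\rho\ge L^{13}\sigma^{-4}$.

Now suppose that Eq.~(\ref{eq:ind}) holds, with some $\Delta\ge\Delta_0$, at an admissible $\tilde z=E+i\tilde\eta$ with $\eta\le\tilde\eta\le(1+\epsilon)\eta$. Tildes mark quantities at $\tilde z$. Call a vertex $x$ {\it good} at time $t$ if
\[
\max_y|(\tilde G_t-\tilde M)_{xy}|\le2\epsilon\tilde\rho,
\]
and call a pair good if both its vertices are. Let $\Pi$ be the coordinate projection onto the good vertices. It is a function of $t$ and $H_t$. Markov's inequality gives $\|I-\Pi\|_2\le\Delta/(\epsilon\tilde\rho)\le\sigma^5\Delta$.

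Since $|m'|\le\rho/\eta$ and $\rho/\eta$ decreases with $\eta$, we have $|m-\tilde m|\le\epsilon\rho$. Hence $\|Z_t-\tilde Z_t\|\le4\epsilon\eta_t$. Equation~(\ref{eq:ward}) at $\tilde z$ and the identity $G=\tilde G+G(Z-\tilde Z)\tilde G$ now give
\begin{equation}\label{eq:good}
\|G\ve_x\|^2\le(1+C\epsilon)\frac\rho{\eta_t},\qquad|G_{xy}|\le2\qquad\text{for good }x,y .
\end{equation}
Let a hat denote the $2\times2$ block of a pair $e$. Then $\hat G^e=(I+J_e\hat G\hat T_e)^{-1}\hat G$. For a good pair this implies
\begin{equation}\label{eq:block}
\hat G^e=\hat G-J_e\hat G\hat T_e\hat G+O(\sigma^{-2}),\qquad\hat Q_e=\hat T_e+O(\sigma^{-1}).
\end{equation}

\subsection*{4. The martingale term}

We claim that
\begin{equation}\label{eq:X}
\|X_t\|_{\max}\preceq_{\sigma^C\Delta}C\xi\Psi_t,\qquad\|\cS[X_t]\|\preceq_{\sigma^C\Delta}\frac{C\xi}{\sigma^2\eta_t}.
\end{equation}
Replace the integrand of $X$ by $Y_e=-J_e\Pi GQ_eG\Pi$ for good pairs and by $Y_e=0$ otherwise. Call the result $X'$. By the It\^o isometry, $\|X'_t\|_2\le\sigma^C$ and $\|X_t-X'_t\|_2\le\sigma^C\Delta$. For the latter bound, note that the weights $s_e$ of the bad pairs sum to at most $\tr(I-\Pi)$, and that in the Hilbert--Schmidt norm
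\[
\sum_es_e\|(I-\Pi)GQ_eG\|_{\rm HS}^2\le\sigma^C\|(I-\Pi)G\|_{\rm HS}^2\le\sigma^C\tr(I-\Pi).
\]
The projection on the right is treated in the same way.

Put $\vg_a=\Pi G\ve_a$. By Eq.~(\ref{eq:good}), at time $u$ and for every $x$ and every vector $\mathbf v$,
\begin{equation}\label{eq:g}
\sum_a|\vg_a(x)|^2\le\frac{2\rho}{\eta_u},\qquad\sum_b|\vg_b^T\mathbf v|^2\le\frac{4\|\mathbf v\|^2}{\eta_u^2}.
\end{equation}
For a good pair, $Y_e=-J_e\sum_{a,b\in e}(Q_e)_{ab}\vg_a\vg_b^T$. We have $s_e\le\sigma^{-2}$, and $\sum_{e\ni a}s_e|(Q_e)_{aa}|^2\le C\sigma^{-2}$ over good pairs by Eq.~(\ref{eq:block}). Hence, for any linear map $\Phi$ into matrices,
\begin{equation}\label{eq:QV}
\sum_ew_e\Phi(Y_e)^*\Phi(Y_e)\le\frac C{\sigma^2}\sum_{a,b}\Phi(\vg_a\vg_b^T)^*\Phi(\vg_a\vg_b^T),
\end{equation}
and likewise with the factors in the opposite order.

First let $\Phi$ select one entry. Up to time $t$ the jumps are at most $C\Psi_t$, by Eq.~(\ref{eq:good}). By Eq.~(\ref{eq:g}), the right side of Eq.~(\ref{eq:QV}) is at most $C\rho^2/(\sigma^2\eta_u^2)$. Since $d\eta_u=-\rho\,du$, its integral is at most $C\Psi_t^2$. We apply Lemma~\ref{lem:mart} to each entry and sum the conclusions. This proves the first part of Eq.~(\ref{eq:X}).

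Next let $\Phi=\cS$. As $\|\cS[\vg_a\vg_b^T]\|\le2\sigma^{-2}\|\vg_a\|\|\vg_b\|$, the jumps are at most $C/(\sigma^2\eta_t)$. For the diagonal part, Eq.~(\ref{eq:g}) gives
\[
\sum_{a,b}\Big|\sum_ys_{xy}\vg_a(y)\vg_b(y)\Big|^2\le\frac4{\eta_u^2}\sum_{a,y}s_{xy}^2|\vg_a(y)|^2\le\frac{C\rho}{\sigma^2\eta_u^3}.
\]
For the off-diagonal part and a unit vector $\mathbf v$ it gives
\[
\sum_{a,b}\|(S\circ\vg_a\vg_b^T)\mathbf v\|^2=\sum_{x,a}|\vg_a(x)|^2\sum_b\Big|\sum_ys_{xy}\vg_b(y)\mathbf v(y)\Big|^2\le\frac{C\rho}{\sigma^2\eta_u^3}.
\]
The adjoints obey the same bound, by conjugating and exchanging $a$ and $b$. We may thus take $\chi(u)=C\rho/(\sigma^4\eta_u^3)$, whose integral is at most $C/(\sigma^2\eta_t)^2$. Lemma~\ref{lem:mart} proves the second part of Eq.~(\ref{eq:X}).

\subsection*{5. The drift term}

Suppose that $\|\Xi_t\|\preceq_{\Delta'}\theta_t$ for all $t$, with $\theta$ deterministic and $\Delta'\ge\Delta$. We show that this bound improves itself. In this subsection $\preceq$ stands for $\preceq_{\sigma^C\Delta'}$, and
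\[
(\cK\theta)_t=\int_0^t\frac\rho{\eta_u}\,\theta_u\,du .
\]

Write $\Xi=\Xi'+\Xi''$ accordingly, and put $Y=\Pi G\Xi'G\Pi$. The deterministic bounds on $G$ and $\Xi$ give $\|G\Xi G-Y\|_2\le\sigma^C\Delta'$. By Eq.~(\ref{eq:good}),
\[
\|Y\|_{\max}\le(1+C\epsilon)\frac{\rho\theta_t}{\eta_t},\qquad\frac{\|Y\|_{\rm rc}}\sigma\le\frac{C\Psi_t\theta_t}{\eta_t}\le\epsilon\,\frac{\rho\theta_t}{\eta_t}.
\]
Equations~(\ref{eq:S}), (\ref{eq:init}), (\ref{eq:flow}) and~(\ref{eq:X}) now yield
\begin{align}
\|G_t-M\|_{\max}&\preceq\Lambda_t:=C\xi\Psi_t+(1+C\epsilon)(\cK\theta)_t,\label{eq:entry}\\
\|\cS[G_t-M]\|&\preceq\frac{C\xi}{\sigma^2\eta_t}+(1+C\epsilon)(\cK\theta)_t.\label{eq:av}
\end{align}

It remains to bound the last term of Eq.~(\ref{eq:Xi}). Discard the bad vertices and those with $|G_{aa}-m|>2\Lambda_t$. Since $\Lambda_t\ge\sigma^{-C}$, the expected fraction discarded is at most $(\sigma^C\Delta')^2$. Consider the part of $\sum_es_eR_e$ that comes from pairs with a discarded vertex. Its operator norm is at most $C\sigma^2$, by Eq.~(\ref{eq:R}). Its trace norm is at most $C\sigma^2$ times the number of discarded vertices. Its norm $\|\cdot\|_2$ is therefore at most $\sigma^C\Delta'$.

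For the other pairs $T_eGT_eGT_e=G_{aa}G_{bb}T_e+O(|G_{ab}|)$. By Eq.~(\ref{eq:block}),
\[
\|R_e\|\le C\sigma^{-1}(\Lambda_t+|G_{ab}|)+C\sigma^{-2}.
\]
Also $\sum_bs_{ab}|G_{ab}|\le2\Psi_t$ for good $a$. Equation~(\ref{eq:R}) gives $\|\sum_es_eR_e\|\preceq C\sigma^{-1}\Lambda_t+C\sigma^{-2}$.

We insert this and Eqs.~(\ref{eq:W}) and~(\ref{eq:av}) in Eq.~(\ref{eq:Xi}). Using $\Psi_t\le\sigma^{-1}(1+1/\eta_t)$ and $\sigma^{-1}\le\epsilon$, we obtain
\begin{equation}\label{eq:iter}
\|\Xi_t\|\preceq f_t+\alpha(\cK\theta)_t,\qquad f_t=\frac{C\xi}{\sigma^2}\Big(1+\frac1{\eta_t}\Big),\qquad\alpha=1+C\epsilon .
\end{equation}
None of the constants depends on $\theta$ or $\Delta'$.

\subsection*{6. Iteration}

Start from $\theta=C\sigma^2$ and apply Eq.~(\ref{eq:iter}) $k=\lceil100L\rceil$ times. Since $\int_0^1\rho\,du/\eta_u=\log(\eta_0/\eta)\le3L$, the starting value contributes at most $C\sigma^2(6L)^k/k!\le\sigma^{-2}$. Moreover $(\eta_u/\eta_t)^{\alpha-1}\le C$ for $u\le t$, so
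\[
\sum_{j\ge0}\big((\alpha\cK)^jf\big)_t=f_t+\alpha\int_0^t\frac\rho{\eta_u}\Big(\frac{\eta_u}{\eta_t}\Big)^\alpha f_u\,du\le f_t+\frac{C\xi L}{\sigma^2\eta_t}.
\]
We may therefore take $\theta_t=C\xi L\sigma^{-2}(1+1/\eta_t)$ with $\Delta'=e^{CL^2}\Delta$. For this choice $(\cK\theta)_t\le CL^6/(\sigma^2\eta_t)$. By admissibility, Eq.~(\ref{eq:entry}) then holds with
\[
\Lambda_t\le C\rho\,(L^{-3/2}+L^{-7})\le\epsilon\rho .
\]
This is Eq.~(\ref{eq:ind}) at $z$, with $\Delta$ multiplied by $e^{CL^2}$ and no other loss.

Any admissible $z$ is reached from $E+i\sigma^2$, through admissible points, in at most $CL^2$ such steps. (For $\eta=\sigma^2$ we make one step with $\tilde z=z$.) The accumulated error is at most $e^{CL^4}\Delta_0\le e^{-\xi/3}$, because $\xi=L^5$. In the last step, Eq.~(\ref{eq:av}) at $t=1$ gives
\[
\|\cS[G_1-M]\|\preceq_{e^{-\xi/3}}\frac{CL^6}{\sigma^2\eta}.
\]
Since $\langle\cS[G_1-M]\rangle=g(z)-m(z)$, Proposition~\ref{prop:local} follows. \qed

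\end{document}
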